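# Connectivity thresholds for self-sustained activity in noise-free facilitation-depression networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the facilitation-depression model of Zonca and Holcman, bursts are organized by two active equilibria, which disappear when the connectivity $J$ falls below an explicit value $J_S$. We ask whether activity can sustain itself below $J_S$ without noise or afterhyperpolarization. For a single population it cannot, whatever the parameters. Moreover, when rest is linearly stable, every trajectory that does not return to rest has its long-time mean firing rate between the rates of the two active equilibria. With two types of synapses no such bound exists: we construct periodic bursting with a stationary loop gain that is arbitrarily small at every firing rate.

We then consider excitatory networks of identical populations. In two regimes, we compute the infimum, over all architectures and voltage time constants, of the connectivity (spectral radius) that allows persistent activity. It equals $J_S$ when depression is sufficiently fast and strong. When depression is sufficiently slow, it equals a value $J_P$ determined by the response of a synapse to one pulse, and $J_P/J_S$ can be arbitrarily small. For the synaptic parameters of Zonca and Holcman, $J_S\approx3.77$ and the network threshold is $J_P\approx2.50$.

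## Introduction

An excitatory network can keep itself active if its recurrent synapses return enough of the activity they receive. With short-term plasticity, the amount returned depends on timing as well as on the mean rate, since facilitation strengthens a synapse during a burst and depression exhausts it [2, 3]. Mean-field models of these two mechanisms produce steady persistent activity and repeated population bursts [4, 5], and a related model shows chaotic dynamics [6].

Zonca and Holcman [1] studied a three-dimensional model of this kind, with added noise and afterhyperpolarization (AHP). Its phase-space contains a resting attractor and two saddles, and a burst starts when a trajectory crosses the stable manifold of one of the saddles (see also [7]). From simulations, they concluded that bursting needs a minimal level of connectivity.

The connectivity at which active equilibria appear follows from a stationary calculation, carried out by Barak and Tsodyks [4]. That calculation does not exclude periodic or chaotic activity at a lower connectivity. Feedback systems whose only equilibrium is stable can have other attractors, as the counterexamples to the Aizerman and Kalman conjectures show [8]. In spatially extended systems, traveling pulses have been constructed for neural fields with depression [9] and for excitable lattices [10]. We are not aware of an earlier sharp connectivity bound covering all trajectories of the facilitation-depression equations.

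We obtain such bounds here for the equations without noise and AHP. Section 1 treats one population. There the stationary threshold is the threshold for every kind of persistent activity (Theorem 1), but a second type of synapse destroys this property (Theorem 2). Section 2 gives the exact network threshold in two parameter regimes, one of which contains the synaptic parameters of [1] (Theorem 3). Sharpness in that regime comes from bursts circulating on a long ring with a small voltage time constant (Theorem 4).

The proofs borrow several classical tools. Coordinates that are unchanged by an input pulse come from singular optimal control [11], and the function $W$ of section 2.2 is an available storage in the sense of Willems [12]. The ring construction starts from a front given by Mallet-Paret's theorem [13], and its stability proof adapts the arguments of Fife and McLeod [14] and Chen [15].

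## 1 A single population with facilitation and depression

### 1.1 Model description

The voltage $h$, the facilitation $x$ and the depression $y$ satisfy
$$
\tau\dot h=-h+Jxyh,\qquad
\dot x=\frac{X-x}{\tau_f}+K(1-x)h,\qquad
\dot y=\frac{1-y}{\tau_r}-Lxyh. \tag{1}
$$
All parameters are positive and $X<1$. We work in the forward-invariant region $h\ge0$, $X\le x\le1$, $0\le y\le1$, where the voltage equals the firing rate. Negative voltages simply relax to zero in the noise-free model. A trajectory is *persistent* if it does not converge to the resting state $A=(0,X,1)$.

| $\tau$ | $\tau_f$ | $\tau_r$ | $K$ | $L$ | $X$ | $J$ |
|---|---|---|---|---|---|---|
| 0.05 s | 0.9 s | 2.9 s | 0.037 Hz | 0.028 Hz | 0.08825 | 4.21 |

*Table 1: Parameters of [1].*

Trajectories are bounded, because
$$\frac{d}{dt}\Big(\tau h+\frac JLy\Big)=-h+\frac{J(1-y)}{L\tau_r}.$$
For any bounded input $h$, the quantities $1-x$ and $y$ stay bounded away from zero for $t\ge1$.

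### 1.2 Phase-space analysis

#### 1.2.1 Equilibrium points

At a constant rate $h$, the synapse settles at
$$x_*(h)=\frac{X+K\tau_fh}{1+K\tau_fh},\qquad y_*(h)=\frac1{1+L\tau_r\,x_*(h)\,h}.$$
The function $x_*$ is increasing and concave, with inverse $h_*(x)=\dfrac{x-X}{K\tau_f(1-x)}$. In the variable $s=-K^{-1}\log(1-x)$, the facilitation equation reads
$$\dot s=h-h_*(x). \tag{2}$$

Active equilibria, those with $h>0$, solve $Jx_*y_*=1$. We define the *stationary threshold* by $1/J_S=\max_{h\ge0}x_*y_*$, so that $J_S\le1/X$. With $\rho=L\tau_r/(K\tau_f)$,
$$\frac1{x_*y_*}=1+\frac{1-X}{X+K\tau_fh}+\rho K\tau_fh .$$
Minimizing over $h$ gives
$$J_S=1+2\sqrt{\rho(1-X)}-\rho X\quad\text{if }\rho X^2<1-X,\qquad J_S=1/X\quad\text{otherwise}. \tag{3}$$

Suppose that $JX<1$, so that $A$ is linearly stable. Active equilibria then exist exactly when $J\ge J_S$. At such a point $y=1-\kappa h$, where $\kappa=L\tau_r/J$. Their rates are therefore the roots of
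$$Jf(h)=1,\qquad f(h)=x_*(h)(1-\kappa h).$$
The function $f$ is an affine function minus a positive multiple of $1/(1+K\tau_fh)$, so it is strictly concave. Hence $\{h\ge0: Jf(h)\ge1\}$ is empty for $J<J_S$. For $J\ge J_S$ it is an interval $[H_2,H_1]$, whose endpoints are the rates at the equilibria called $S_2$ and $S_1$ in [1]. For Table 1, $H_2\approx8.07$ and $H_1\approx28.8$.

#### 1.2.2 Mean firing rate of persistent trajectories

**Theorem 1.** *Assume $JX<1$. If (1) has a persistent trajectory, then $J\ge J_S$, and along that trajectory*
$$H_2\le\liminf_{T\to\infty}\frac1T\int_0^Th\,dt\le\limsup_{T\to\infty}\frac1T\int_0^Th\,dt\le H_1 .$$
*In particular, for all parameters with $J<J_S$, every trajectory converges to $A$.*

*Proof.* On a persistent trajectory $h$ is bounded away from zero. Otherwise the $\omega$-limit set would meet the plane $h=0$. It would then contain the attractor $A$, and the trajectory would converge to $A$.

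Consider any weak limit of the occupation measures of the trajectory on $[0,T]$ as $T\to\infty$, and write $\langle\cdot\rangle$ for its expectation. Let $w$ be a smooth function of the state and let $\chi$ be continuous. Then $\chi(w)\dot w$ is the derivative of a bounded function of time, so its average is zero. In terms of conditional expectations,
$$\langle\dot w\mid w\rangle=0. \tag{4}$$
The choice $w=\log h$ gives $J\langle xy\rangle=1$. It therefore suffices to prove
$$\langle xy\rangle\le f(\langle h\rangle). \tag{5}$$

By (2) and (4), $\langle h\mid x\rangle=h_*(x)$. Jensen's inequality gives
$$\langle x(1-\kappa h)\rangle=\langle f(h_*(x))\rangle\le f(\langle h\rangle). \tag{6}$$
We next use the voltage equation to rewrite the depression equation as
$$\tau_r\dot y=1-y-\kappa(h+\tau\dot h). \tag{7}$$
Set $\varepsilon=\tau/\tau_r$. If $\varepsilon=1$, then (7) shows that $y+\kappa h\to1$, so (5) follows from (6). If $\varepsilon\ne1$, define a new coordinate $z$ by
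$$y=\varepsilon(1-\kappa h)+(1-\varepsilon)(1-\kappa z). \tag{8}$$
Substitution in (7) gives two equivalent equations,
$$\tau_r\dot z=h-z,\qquad \tau\dot z=\frac{1-y}{\kappa}-z. \tag{9}$$

*Case $\varepsilon<1$.* By (9), $\langle z\rangle=\langle h\rangle$, and $0\le z\le1/\kappa$ on the $\omega$-limit set. The coordinate $w=s-\tau_rz$ satisfies $\dot w=z-h_*(x)$, in which the input $h$ no longer appears. Put $\bar z=\langle z\mid w\rangle$. By (4), $\langle h_*(x)\mid w\rangle=\bar z$, so the concavity of $x_*$ gives
$$\langle x\mid w\rangle\le x_*(\bar z).$$
For fixed $w$, the variable $z=(s-w)/\tau_r$ is an increasing function of $x$. The conditional covariance of $x$ and $z$ is thus nonnegative, and
$$\langle x(1-\kappa z)\mid w\rangle\le\langle x\mid w\rangle(1-\kappa\bar z)\le f(\bar z).$$
Averaging and using the concavity of $f$, we get $\langle x(1-\kappa z)\rangle\le f(\langle h\rangle)$. Together with (6) and the convex combination (8), this proves (5).

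*Case $\varepsilon>1$.* We use Smillie's theorem [16]. It states that for a smooth system whose Jacobian is tridiagonal, with positive entries next to the diagonal, every trajectory that stays in a compact subset of the domain converges to an equilibrium.

In the coordinates $(x,h,z)$, system (1) is tridiagonal. The entries next to the diagonal are $K(1-x)$, $Jyh/\tau$, $J\kappa(\varepsilon-1)xh/\tau$ and $1/\tau_r$. They are positive on the domain $\{h>0,\ 0<x<1,\ y>0\}$, and a persistent trajectory eventually stays in a compact subset of it. Such a trajectory therefore converges to $S_1$ or $S_2$. ∎

The two active equilibria attain the bounds, so Theorem 1 is sharp. It also constrains periodic bursting: if $a=\int h\,dt$ over one period, then the period lies between $a/H_1$ and $a/H_2$.

### 1.3 Bursting without saddles for two types of synapses

Identity (7) holds because a single type of synapse carries all the recurrent input. Consider now one population with two types:
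$$\tau\dot h=(g-1)h,\qquad g=J_1x_1y_1+J_2x_2y_2. \tag{10}$$
Each pair $(x_i,y_i)$ obeys the synaptic equations of (1), with the parameters of Table 2. We call $g$ the loop gain.

| type | $J_i$ | $K$ | $L$ | $\tau_f$ | $\tau_r$ | $X$ |
|---|---|---|---|---|---|---|
| 1 | $n^2$ | $1$ | $1$ | $n^{-6}$ | $1$ | $n^{-4}$ |
| 2 | $8$ | $1/n$ | $n$ | $1$ | $1$ | $n^{-4}$ |

*Table 2: Two types of synapses, depending on a large integer $n$.*

**Theorem 2.** *Take $n$ large enough, and then $\tau$ small enough. At every constant rate the stationary loop gain is at most $9/n$, so rest is the only equilibrium of (10) and is stable. Nevertheless, there is an open set of initial conditions, containing a periodic orbit, for which $h$ alternates forever between values below $1$ and values above $1/\tau$.*

Type 2 restarts the activity after a silence. Type 1 amplifies it into a burst large enough to facilitate type 2 again.

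*Proof.* By (3), the stationary thresholds of the two types are at least $n^3$ and $n$. This gives the bound $9/n$. We now follow a trajectory starting in the box
$$B=\{h=1,\quad 1-n^{-3}\le x_i\le1,\quad 0\le y_i\le n^{-3}\ \ (i=1,2)\}.$$

*Interburst phase.* First set the input of the synaptic equations to zero. Then $x_1\le n^{-4}+e^{-n^6t}$ and $y_1\le\min(1,n^{-3}+t)$, so $J_1x_1y_1=O(1/n)$. Uniformly in $t$,
$$g=g_0(t)+O(1/n),\qquad g_0(t)=8e^{-t}(1-e^{-t}).$$
The function $\Gamma(t)=\int_0^t(g_0-1)=4(1-e^{-t})^2-t$ is convex on $[0,0.5]$, with $\Gamma(0.3)<-0.03$ and $\Gamma(0.5)>0.1$. Also $g_0>1.5$ on $[0.3,0.5]$. Take $n$ so large that the error $O(1/n)$ is below $0.01$.

Now restore the input. As long as $|g-g_0|\le0.02$ and $h\le1$, we have $h\le e^{-0.08t/\tau}$ on $[0,0.3]$ and $\tau\dot h\ge0.4h$ on $[0.3,0.5]$. Hence $\int h\,dt\le15\tau$, and the input changes the synaptic variables by $O_n(\tau)$. For small $\tau$, the bound on $|g-g_0|$ therefore persists until $h$ returns to $1$. This return occurs at a time in $(0.3,0.5)$, and at that time
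$$y_1\ge\tfrac14,\qquad 8x_2y_2\ge1.4 .$$

*Burst phase.* From that time on, use $a=\int h\,dt$ as the variable. Then
$$\tau h=\tau+G(a),\qquad G(a)=\int_0^a(g-1)\,da'.$$
First drop the recovery terms, so that $dx_i/da=K_i(1-x_i)$ and $dy_i/da=-L_ix_iy_i$. Type 2 gives $g\ge1.4e^{-na}\ge1.1$ for $a\le0.2/n$. Since $x_1\ge1-e^{-a}$, type 1 gives
$$G(a)\ge\frac{n^2}4\big(1-e^{1-a-e^{-a}}\big)-a\ge c_0n^2\min(a^2,1)-a,$$
with an absolute constant $c_0>0$. For large $n$, these two bounds show that $G(a)\ge0.1a$ up to $a_1=c_0n^2/2$. For $a\ge a_1$, we have
$$1-x_i\le e^{-a/n},\qquad y_1\le e^{1-a},\qquad y_2\le e^{-na/6}.$$
All these quantities are below $n^{-3}/2$, and so $g<1/4$.

Now restore the recovery terms. For bounded $a$ and for a duration at most $\sqrt\tau$, they change the synaptic variables by $O_n(\sqrt\tau)$. Thus $\dot a=h\ge1+0.05a/\tau$ until $a=a_1$, where $h>1/\tau$. Afterwards $g<1/2$, and $h$ decays from $O_n(1/\tau)$ to $1$ while $a$ stays bounded. Both stages take a time $O_n(\tau\log(1/\tau))$, which is less than $\sqrt\tau$ for small $\tau$.

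The trajectory therefore returns to the relative interior of $B$. Its crossings of $h=1$ are transverse, so the return map is continuous, and Brouwer's theorem gives a fixed point. The trajectories through the relative interior of $B$ form the required open set. ∎

## 2 Computing the minimal connectivity of a network

### 2.1 Network model and thresholds

We return to one type of synapse and couple $N$ identical populations through a nonnegative matrix $\mathbf J$:
$$\tau\dot h_i=-h_i+\sum_jJ_{ij}x_jy_jh_j. \tag{11}$$
The pair $(x_i,y_i)$ is driven by $h_i\ge0$ as in (1). Trajectories are again bounded, as one sees by differentiating $\tau h_i+\sum_jJ_{ij}y_j/L$.

The *connectivity* $J$ is the spectral radius of $\mathbf J$. If all rows have the same sum, then $J$ is that sum and the synchronous solutions obey (1). An equilibrium satisfies $h\le\mathbf Jh/J_S$ componentwise, so no network with $J<J_S$ has an active equilibrium.

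For fixed synaptic parameters, let $J_{\rm net}$ be the infimum of $J$ over all $N$, $\mathbf J$ and $\tau>0$ for which (11) has a persistent trajectory.

A brief pulse of area $a=\int h\,dt$ takes a resting synapse to
$$x_p(a)=1-(1-X)e^{-Ka},\qquad y_p(a)=\exp\Big(-La+\frac{L(1-X)}K(1-e^{-Ka})\Big).$$
The output of the pulse is $Q(a)=\int_0^ax_py_p\,da'=(1-y_p(a))/L$. We define the *pulse threshold*
$$J_P=\inf_{a>0}\frac a{Q(a)}\ \le\ \frac1X. \tag{12}$$
It depends only on $L/K$ and $X$.

**Theorem 3.**

*(a) If $\tau_r\ge J_P\,\tau_f$, then $J_{\rm net}=J_P$.*

*(b) If $\tau_f\ge3\tau_r$ and $L\ge K$, then $J_{\rm net}=J_S$.*

Both lower bounds reduce to an inequality for one synapse. Suppose that for every bounded continuous input $h\ge0$ and every initial state, there is a constant $C$ such that
$$\int_0^Txyh\,dt\le\frac1{J_*}\int_0^Th\,dt+C\qquad\text{for all }T. \tag{13}$$
Let $J<J'<J_*$. The positive vector $\ell^\top=\mathbf 1^\top\sum_{k\ge0}(\mathbf J/J')^k$ satisfies $\ell^\top\mathbf J\le J'\ell^\top$. Multiplying (11) by $\ell_i$, summing and integrating, we find
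$$(1-J'/J_*)\int_0^T\ell^\top h\,dt\le C'.$$
Each $h_i$ is then integrable and has a bounded derivative, so it tends to zero. Hence $J_{\rm net}\ge J_*$.

### 2.2 Lower bound for slow depression

We prove (13) with $J_*=J_P$ when $\tau_r\ge J_P\tau_f$. A pulse of area $a$ takes a state $(x,y)$ to
$$x_a=x+K\beta(1-x),\qquad y_a=ye^{-LI},$$
where $\beta=(1-e^{-Ka})/K$ and $I=a-(1-x)\beta$. Define
$$q(a;x,y)=\frac yL\big(1-e^{-LI}\big)-\frac a{J_P},\qquad W(x,y)=\max_{a\ge0}q(a;x,y).$$
The maximum is attained in $[0,J_P/L]$. Hence $W$ is Lipschitz, and $0\le W\le1/L$.

Along a trajectory, $\dot W=q_x\dot x+q_y\dot y$ at almost every time. The partial derivatives are evaluated at any maximizer $a$, and they are
$$q_x=y\beta e^{-LI},\qquad q_y=(1-e^{-LI})/L .$$
Substituting the synaptic equations gives
$$\dot W=(x_ay_a-xy)h-\frac{(x-X)q_x}{\tau_f}+\frac{(1-y)q_y}{\tau_r}. \tag{14}$$
Since $\partial_aq=x_ay_a-1/J_P$, maximality gives $x_ay_a\le1/J_P$, with equality if $a>0$.

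If $a=0$, the last two terms of (14) vanish. If $a>0$, put $u=L\beta(x-X)$, so that $0\le u\le LI$. By (12), $q(a;x,y)\ge0\ge q(a;X,1)$, and hence $y(1-e^{-LI})\ge1-e^{u-LI}$. It follows that
$$L(1-y)q_y\le e^{-LI}(e^u-1)\le ue^ue^{-LI}.$$
Moreover $1/J_P=x_ay_a\le ye^{-u}$, so $e^u\le J_Py$. Therefore
$$(1-y)q_y\le J_P\,(x-X)q_x .$$
Because $\tau_r\ge J_P\tau_f$, the last two terms of (14) have a nonpositive sum.

In both cases $\dot W\le(1/J_P-xy)h$. Integration gives (13) with $C=1/L$.

### 2.3 Lower bound for fast depression

We prove (13) with $J_*=J_S$ when $\tau_f\ge3\tau_r$ and $L\ge K$. The stationary curve is $y=Y(x)$, where
$$\frac1{Y(x)}=1+\rho\,\frac{x(x-X)}{1-x}.$$
The function $Y$ decreases from $1$ to $0$. Choose $M$ with $M'(x)=Lx/(K(1-x))$, and set
$$w=\log y+M(x),\qquad w_*(x)=\log Y(x)+M(x).$$
The input again cancels from the derivative: $\tau_r\dot w=1/y-1/Y(x)$. A direct calculation gives
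$$\frac{w_*'(x)}{Y(x)}=\frac\rho{1-x}\left[\Big(\frac{\tau_f}{\tau_r}-1\Big)x-(x-X)\frac{1-Lx^2/K}{1-x}\right]\ge\frac\rho{1-x}\big[2x-(x-X)(1+x)\big]>0 .$$
We can therefore define the nonincreasing function $\eta=Y\circ w_*^{-1}$. Extend it by $1$ below the range of $w_*$ and by $0$ above that range.

If $y\le Y(x)$, then $\dot w\ge0$ and $y\le Y(x)\le\eta(w)$. If $y\ge Y(x)$, all these inequalities are reversed. In both cases
$$Y(x)-y=\tau_r\,yY(x)\,\dot w\le\tau_r\,\eta(w)^2\dot w .$$
By (2) and the definition of $J_S$,
$$1-Y(x)=L\tau_r\,xY(x)h_*(x)\le L\tau_r(h-\dot s)/J_S .$$
Adding the last two inequalities gives
$$xyh=\frac{1-y}{L\tau_r}-\frac{\dot y}L\le\frac h{J_S}-\frac{\dot s}{J_S}+\frac{\eta(w)^2\dot w-\dot y}L .$$
For $t\ge1$, the terms following $h/J_S$ are derivatives of bounded functions of time. This proves (13).

A single population has an active equilibrium for every $J>J_S$, which completes the proof of Theorem 3(b).

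### 2.4 Bursts circulating on a ring

In the directed ring, population $i$ excites only population $i+1$ modulo $N$, with weight $J$. Set
$$J_R=\min\Big\{\frac1X,\ 1+(1-X)\frac{\tau_r}{\tau_f}\Big\}.$$

**Theorem 4.** *Let $J_P<J<J_R$. There are $\tau_0,c,C>0$ with the following property. For $\tau\le\tau_0$ and $N\ge C/\tau$, the ring has a nonempty open set of initial conditions for which every population reaches $h_i\ge c/\tau$ at arbitrarily late times.*

This completes the proof of Theorem 3(a). Indeed, if $J_P<1/X$ and $\tau_r\ge J_P\tau_f$, then $J_P<J_R$, so Theorem 4 gives $J_{\rm net}\le J_P$. If $J_P=1/X$, one population already gives $J_{\rm net}\le J_S\le J_P$.

We now construct the circulating burst. Measure time in units of $\tau$, and replace $\tau h_k$ by $h_k$. With $g_k=Jx_ky_k$, the ring becomes
$$
\begin{aligned}
\dot h_k&=-h_k+g_{k-1}h_{k-1},\\
\dot x_k&=K(1-x_k)h_k+\tau(X-x_k)/\tau_f,\\
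\dot y_k&=-Lx_ky_kh_k+\tau(1-y_k)/\tau_r .
\end{aligned} \tag{15}
$$
For $\tau=0$, on an infinite chain of initially resting synapses, the areas $a_k=\int h_k\,dt$ satisfy
$$\dot a_k=-a_k+F(a_{k-1}),\qquad F=JQ. \tag{16}$$

The function $F$ is increasing and bounded, with $F'(0)=JX<1$. It exceeds the identity somewhere because $J>J_P$. Its second derivative $Jy_p\,(K(1-x_p)-Lx_p^2)$ changes sign exactly once. Hence $F$ has exactly three fixed points $0<a_-<a_+$, with $F'(a_-)>1>F'(a_+)$. Extend $F$ smoothly to $a<0$, with $0<F'<1$ there.

For such a function, [13, Theorem 2.1] provides a real number $v$ and a nondecreasing profile $P$, with limits $0$ and $a_+$, satisfying
$$vP'(\xi)=F(P(\xi+1))-P(\xi).$$
Here $v>0$. Otherwise $P(\xi)\ge F(P(\xi+1))$, and iterating from a point where $P>a_-$ would contradict $P(-\infty)=0$.

Put $d=1/v$, $\phi(\xi)=P(v\xi)$ and $\psi=\phi'$. Then $a_k=\phi(t-kd)$ solves (16), and
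$$\psi(\xi)=F(\phi(\xi+d))-\phi(\xi),\qquad \psi'(\xi)=-\psi(\xi)+F'(\phi(\xi+d))\,\psi(\xi+d). \tag{17}$$
The first identity shows that $\psi\to0$ at $\pm\infty$. The second shows that $\psi>0$: if $\psi(\xi)=0$, variation of constants forces $\psi=0$ on $(-\infty,\xi+d]$, and hence everywhere.

The corresponding burst profile, in the variables $(h,x,y)$, is
$$\zeta(\xi)=\big(\psi(\xi),\,x_p(\phi(\xi)),\,y_p(\phi(\xi))\big).$$
The Appendix finishes the proof of Theorem 4 by showing that this burst circulates forever for small $\tau>0$, provided one lap is long enough for the synapses to recover.

### 2.5 Thresholds vs the parameters $K$ and $L$

Table 3 evaluates (3) and (12) for the five pairs $(K,L)$ simulated in [1]. Since $\tau_r/\tau_f\approx3.22$, Theorem 3(a) applies to all of them.

| $K$ | $L$ | $J_P=J_{\rm net}$ | onset of bursting reported in [1] | $J_S$ |
|---|---|---|---|---|
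| 0.047 | 0.028 | 2.32 | 3.05 | 3.48 |
| 0.037 | 0.028 | 2.50 | 3.2 | 3.77 |
| 0.027 | 0.028 | 2.78 | 3.5 | 4.20 |
| 0.037 | 0.038 | 2.77 | 3.7 | 4.18 |
| 0.037 | 0.048 | 3.00 | 4.1 | 4.54 |

*Table 3: Connectivity thresholds. The onsets in [1] are for one population with noise amplitude $\sigma=6$ and AHP.*

The ratio $J_P/J_S$ can be arbitrarily small within the regime of Theorem 3(a). For fixed $L/K$, the value $J_P$ stays bounded as $X\to0$, whereas $J_S=1/X$ once $\tau_r/\tau_f$ is large enough. Theorem 3(b) covers the opposite ordering of time scales, including the synapses of the working-memory model [5], for which $\tau_f=1.5$ s, $\tau_r=0.2$ s and $K<L$.

## Conclusion and discussion

Theorem 1 sets a limit on the description of bursts as exits through a stable manifold. Below $J_S$, rest is globally asymptotically stable for (1), so no unstable cycle or other compact invariant set can take over the role of the saddle. Every onset in Table 3 lies in this range. The bursts seen just above those onsets thus need the noise or the AHP mechanism to recur, and system (1) has no separatrix of this kind for them to cross.

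The equality of the stationary and dynamical thresholds depends on the homogeneity of the model. A second type of synapse allows bursting at an arbitrarily small stationary gain. With one slowly depressing type, a change of architecture can lower the threshold to $J_P$ and no further. For the synapses of Table 1, this is a reduction by about one third.

Two questions remain open. We have not determined $J_{\rm net}$ outside the two regimes of Theorem 3. Also, although the lower bounds hold for every $\tau$, the ring construction requires $\tau$ to be small, so it does not give the best network at the particular value $\tau=0.05$ s.

## Appendix: persistence of the burst on the ring

Fix constants with $\max\{J/J_R,\,F'(a_+)\}<\gamma_0<\gamma<1$. Note that $F'(0)\le J/J_R$. Write $\Phi(\theta)=(\phi(\theta-kd))_{k\in\mathbb Z}$, and let $\|\cdot\|$ be the supremum norm.

### A.1 Stability of the front

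**Lemma.** *There are $T\ge1$ and $C_0$ such that the following holds for all small $\delta$ and all $\theta$. Suppose that $\|a(0)-\Phi(\theta)\|\le\delta$, and that $|\dot a_k+a_k-F(a_{k-1})|\le\delta^2$ for all $k$ on $[0,T']$, where $T'\le T$. Then $\|a(t)-\Phi(\theta+t)\|\le C_0\delta$ on $[0,T']$. If $T'=T$, then $\|a(T)-\Phi(\theta')\|\le\delta$ for some $\theta'$ with $|\theta'-\theta-T|\le C_0\delta$.*

*Proof.* Call $\theta+t-kd$ the phase of site $k$. The linearized equation is
$$\dot u_k=-u_k+b_ku_{k-1},\qquad b_k=F'(\phi(\theta+t-kd+d))\ge\min_{[0,a_+]}F'>0 .$$
It preserves order and has the positive solution $\Psi_k(t)=\psi(\theta+t-kd)$.

Let $\nu=1-\gamma$. Since $b_k\le\gamma$ outside a bounded range of phases, there is $m>0$ with $\gamma-b_k+m\nu\Psi_k\ge0$ everywhere. This makes $e^{-\nu t}+m(1-e^{-\nu t})\Psi$ a supersolution, so
$$|u(t)|\le\big(e^{-\nu t}+m\Psi(t)\big)\|u(0)\|. \tag{18}$$
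Introduce the seminorm
$$\omega_t(u)=\inf\{\beta+2mr:\ |u-\alpha\Psi(t)|\le\beta\Psi(t)+r,\ \ \alpha\in\mathbb R,\ \beta,r\ge0\}.$$
It is equivalent to the distance from $u$ to the line $\mathbb R\Psi(t)$, uniformly in $t$ and $\theta$. Choose $R_1$ such that $\psi\le1/(8m)$ outside $[-R_1,R_1]$. Then choose $T_0>R_1$ with $e^{-\nu T_0}\le1/4$.

Given an admissible triple $(\alpha,\beta,r)$, split $u(0)-\alpha\Psi(0)=u'+u''$ with $|u'|\le\beta\Psi(0)$ and $|u''|\le r$. Evolve the two parts separately. By (18), $\omega_{T_0}(u''(T_0))\le\frac34\cdot2mr$.

Let $k_0$ be the site whose initial phase lies in $[0,d)$. By symmetry we may assume $u'_{k_0}(0)\le0$. The nonnegative solution $\beta\Psi-u'$ is then initially at least $\beta\min_{[0,d]}\psi$ at $k_0$.

At time $T_0$, the sites with phase in $[-R_1,R_1]$ lie a bounded number of steps downstream of $k_0$. On these sites, the lower bound on $b_k$ gives $\beta\Psi-u'\ge c\beta\Psi$, with a fixed $c\in(0,1)$. Consequently, at all sites,
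$$-\beta\Psi(T_0)\le u'(T_0)\le(1-c)\beta\Psi(T_0)+\frac{c\beta}{8m}.$$
Recentering gives $\omega_{T_0}(u'(T_0))\le(1-c/4)\beta$. Thus $\omega$ contracts by the factor $1-c/4$ over each time interval of length $T_0$.

For a large multiple $T$ of $T_0$, there is therefore an $\alpha$ with $\|u(T)-\alpha\Psi(T)\|\le\frac14\|u(0)\|$. By (18), $|\alpha|\le C\|u(0)\|$. On $[0,T]$, the nonlinear terms and the forcing contribute $O(\delta^2)$ by Gronwall's inequality. Finally,
$$\Phi(\theta+T+\alpha)=\Phi(\theta+T)+\alpha\Psi(T)+O(\alpha^2),$$
so $\theta'=\theta+T+\alpha$ works for small $\delta$. ∎

### A.2 Choice of constants and initial state

We first bound the gain of a recovering synapse. The recovery terms in (15) increase $xy$ only if
$$\frac1{xy}>\frac1x\Big[1+\frac{\tau_r}{\tau_f}\Big(1-\frac Xx\Big)\Big].$$
The right side is concave in $1/x\in[1,1/X]$, so its minimum is $J_R$. Hence
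$$\dot g_k\le JKh_k\qquad\text{whenever } g_k\ge\gamma_0 . \tag{19}$$

Choose the following constants, in this order:

- $\mu>0$ with $\frac32\mu+\gamma e^{\mu d}<1$;
- $\delta_2>0$ with $4JK\delta_2/\mu<\gamma-\gamma_0$;
- $R_0>d$ and $\delta_1\in(0,1)$ such that every state within $\delta_1$ of some $\zeta(\xi)$ with $|\xi|\ge R_0-d$ has $h<\delta_2$ and $g<\gamma_0$.

These choices imply
$$\psi(\xi)\le\delta_2e^{-\mu(|\xi|-R_0)}\qquad\text{for }|\xi|\ge R_0-d. \tag{20}$$
To see this, let $D$ be the left side minus the right side. It is negative for $R_0-d\le|\xi|\le R_0$ and vanishes at infinity. By (17), $D'\le-D+\gamma D(\cdot+d)$ for $|\xi|>R_0$, which excludes a positive maximum.

The remaining constants will be chosen in the order: $\delta$ small, $R>R_0+d+1$ large, $\tau$ small, and $\tau N$ large with $Nd\ge8R$. Implicit constants below do not depend on these four choices.

Extend $Z_k=(h_k,x_k,y_k)$ periodically to $k\in\mathbb Z$, so that different indices of one population label different laps. We shall construct a continuous piecewise linear function $\theta(t)$, with $\theta(0)=0$ and slopes in $[\frac12,\frac32]$. The phase of index $k$ is $\xi_k(t)=\theta(t)-kd$.

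Initially, set $Z_k=\zeta(\xi_k)$ for $|\xi_k|\le R$, and put all other populations at rest. Define the nonperiodic sequence
$$a_k(t)=\phi(\xi_k(0))+\int_0^th_k\,\mathbf 1_{\{|\xi_k|\le R\}}\,dt' .$$
We say that the solution is *locked* on a time interval if, throughout that interval,
$$\|a-\Phi(\theta)\|\le\delta_1,\qquad |Z_k-\zeta(\xi_k)|\le\delta_1\ \text{ whenever }|\xi_k|\le R_0 .$$
In A.3 and A.4 we assume that the solution is locked from time $0$ to the current time.

### A.3 Recovery between two bursts

Let $E(\xi)=e^{-\mu(\xi-R_0)}+e^{-\mu(Nd-R_0-\xi)}$. We claim that
$$h_k<\delta_2E(\xi_k),\qquad g_k<\gamma\qquad\text{for }R_0\le\xi_k\le Nd-R_0. \tag{21}$$
Both inequalities hold at time $0$, by (20). They also hold when an index enters this range at phase $R_0$, by locking. In both situations $g_k<\gamma_0$.

Consider a first time at which one of the inequalities fails. The input received by that index in this range of phases is at most
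$$2\delta_2\int_{R_0}^{Nd-R_0}E\,d\xi\le4\delta_2/\mu .$$
By (19), we still have $g_k<\gamma$.

Suppose instead that $h_k=\delta_2E(\xi_k)$. The upstream population satisfies $g_{k-1}h_{k-1}\le\gamma\delta_2E(\xi_k+d)$. This follows from (21) if its phase is at most $Nd-R_0$, and from locking of the index $k-1+N$ otherwise. Then
$$\dot h_k\le(\gamma e^{\mu d}-1)\,\delta_2E(\xi_k)<-\tfrac32\mu\,\delta_2E(\xi_k)\le\frac d{dt}\,\delta_2E(\xi_k).$$
This is impossible at a first contact from below, which proves (21).

Set
$$\epsilon_*=e^{-\mu R}+e^{-c_1\tau N}+\tau R,\qquad c_1=\frac d{4\max(\tau_f,\tau_r)} .$$
Between the phases $Nd/2$ and $Nd-R$, a population receives a total input $O(e^{-\mu R})$. It either spends a time at least $Nd/4$ in that range, or started there at rest. By (15),
$$\frac d{dt}(x-X)\le-\frac\tau{\tau_f}(x-X)+Kh,\qquad \frac d{dt}(1-y)\le-\frac\tau{\tau_r}(1-y)+Lh .$$
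Hence every index that enters the window $|\xi_k|\le R$ does so with $Z_k=A+O(\epsilon_*)$.

### A.4 Dynamics during a burst

An index enters the window with $a_k=O(\epsilon_*)$, by (20), or starts in it exactly on the profile $\zeta$. It stays there for a time at most $4R$ and receives a total input at most $a_++1$. Gronwall's inequality, with integrable coefficient $Ch_k$, gives
$$(x_k,y_k)=\big(x_p(a_k),y_p(a_k)\big)+O(\epsilon_*)\qquad\text{for }|\xi_k|\le R. \tag{22}$$

We now estimate the residual $r_k=\dot a_k+a_k-F(a_{k-1})$ in three ranges of phase.

1. For $\xi_k<-R$, we have $\dot a_k=0$, while $a_k$ and $a_{k-1}$ are $O(\epsilon_*)$ by (20) and (21). Thus $r_k=O(\epsilon_*)$.

2. For $-R\le\xi_k\le R-d$, we have $r_k=h_k+a_k-F(a_{k-1})$. This is $O(\epsilon_*)$ on entry, and it is zero at time $0$ by (17). Its derivative is $(g_{k-1}-F'(a_{k-1}))h_{k-1}$, whose integral is $O(\epsilon_*)$ by (22).

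3. For $\xi_k>R-d$, the value $a_{k-1}$ is frozen. By (21), both $\dot a_k$ and the remaining variation of $a_k$ are $O(\epsilon_*)$. Indices that start in this range have $r_k(0)=O(\epsilon_*)$, by (17) and (20).

Thus $|r_k|\le C\epsilon_*$ for all $k$. Given $\delta$, choose $R$, $\tau$ and $\tau N$ so that $C\epsilon_*\le\delta^2$.

### A.5 End of the proof of Theorem 4

Suppose that the solution is locked up to time $nT$, and that some $\theta_n$ satisfies
$$\|a(nT)-\Phi(\theta_n)\|\le\delta,\qquad |\theta_n-\theta(nT)|\le C_0\delta .$$
This holds for $n=0$ with $\theta_0=0$. Continue $\theta$ linearly so that $\theta((n+1)T)=\theta_n+T$. For small $\delta$, its slope lies in $[\frac12,\frac32]$.

As long as the solution remains locked on this new interval, A.4 and the Lemma give $\|a-\Phi(\theta)\|=O(\delta)$. Equations (17) and (22), together with $h_k=F(a_{k-1})-a_k+r_k$, then give
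$$|Z_k-\zeta(\xi_k)|=O(\delta)\qquad\text{for }|\xi_k|\le R_0+1 .$$
For small $\delta$, both errors are below $\delta_1/2$. By continuity, locking cannot end before $(n+1)T$. The Lemma then supplies $\theta_{n+1}$, and the induction continues for all $n$.

Every population passes through phase $0$ once per lap, and at that moment $h_k\ge\psi(0)/2$ if $\delta$ is small. In the original units this is $h_k\ge\psi(0)/(2\tau)$. Every requirement on the initial state was either a strict inequality or allowed an error $O(\epsilon_*)$. The argument therefore applies to all initial states in a sufficiently small neighborhood of the chosen one. ∎
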